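# How much transversal drift can feedback remove? Path following by underactuated spatial vehicles with equal sway and heave inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article concerns a spatial vehicle with one thrust and three torques. Its inertia, including added mass, is $m_\parallel$ along the thrust axis and $m_\perp$ in both unactuated directions. Suppose that the damping is linear and that the unknown Lipschitz forces are weaker than the transversal drag at the travel speed. We prove that bounded inputs can drive the path-following error to zero on every regular path if and only if $m_\perp>m_\parallel$.

Sufficiency is obtained with a saturated, drift-compensating controller that uses noise-free position and attitude and needs only bounds on the model. It also covers nonlinear forces that satisfy a structural condition and a dissipativity condition. The result is semiglobal, and the gains grow with time while the saturation levels stay fixed. Necessity holds on a straight path for every causal controller.

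For $m_\perp<m_\parallel$ we also find the least worst-case drift in straight, nose-first motion with forward thrust, under one condition on the damping coefficients. As the forces tend to zero, it is $1-m_\perp/m_\parallel$ times the uncompensated drift.

## 1. Introduction

Torpedo-like underwater vehicles and airships have no actuator acting across the hull. Turning and external forces produce a transversal drift, which they can counter only by inclining the hull to the path. Path-following designs differ mainly in how they deal with this drift.

Adaptive line-of-sight guidance treats the drift angles as unknown constants in a kinematic model [3]. With a known planar model and a constant current, convergence to a curved path has been proved under a curvature bound [4]. Model knowledge also allows one to control an auxiliary point, such as the hand position [5] or the zero-sideslip point [6], or to exploit a special relation between lift and drag [7]. For uncertain vehicles, the state-feedback designs [8–10] reach a neighbourhood of the reference. Exact output-feedback tracking under uncertainty is available for fully actuated vehicles [11].

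Łakomy and Michałek [1] address underactuation, unknown dynamics and unmeasured velocities together. They combine Vector Field Orientation (VFO) guidance with Active Disturbance Rejection (ADR) and compensate a fraction $\delta<1$ of the estimated drift. This *cautious compensation* comes from [2] and is motivated by estimation errors. Their theorem is local and requires large transversal damping. It also presupposes bounds on a total disturbance that depends on the state and the input. This leaves open how much of the drift can be removed, by this method or any other, and whether fixed actuators can remove all of it.

We answer these questions for vehicles with equal sway and heave inertia.

- Any fraction $\delta\le1$ with $\delta<m_\perp/m_\parallel$ can be compensated semiglobally from noise-free pose measurements, with sufficiently large but fixed input bounds (Proposition 1). The unknown transversal force must be independent of the angular velocity and must oppose transversal motion above some speed lower than the travel speed. For slender hulls, $m_\perp>m_\parallel$, growing gains give exponential convergence to regular paths of any bounded curvature (Corollary 1).
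- For a linearly damped vehicle on a straight path, bounded inputs leave a positive worst-case error if $m_\perp\le m_\parallel$, or if the force can exceed the transversal drag at the travel speed (Proposition 2). This remains true when the model, the state and the present force are known.
- In straight, nose-first motion of the same vehicle with forward thrust, the removable fraction of the drift tends to $\min\{1,m_\perp/m_\parallel\}$ as the forces tend to zero (Proposition 3). For $m_\perp<m_\parallel$ this requires a condition on the damping coefficients. Cautious compensation is then asymptotically optimal among all causal controllers.

Several ingredients are borrowed. The kinematic relations come from [1, 2], and the guiding field is of the kind studied in [12]. A first-order sliding variable for surge and a second-order one for sway were used for ships in [13]. Protecting a plant from a high-gain observer by saturation is standard [14]. Inequalities related to $m_\perp>m_\parallel$ appear as well-posedness conditions of model-based laws in [4, 15]. For the linearized vehicle, the constant in Proposition 3 is suggested by the classical constraint at a right-half-plane zero [16]. That argument does not cover nonlinear controllers, since oscillating inputs can produce motions that a linearization does not show [17].

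*Notation.* We write $y=(y_1,y_\perp)\in\mathbb R\times\mathbb R^2$ for body-frame vectors, $S$ for the planar rotation by $\pi/2$, and $\operatorname{sat}y=y/\max\{1,|y|\}$. The constants $c,C>0$ may change from line to line. Differential inequalities hold almost everywhere.

## 2. Preliminaries

### 2.1. Model of the vehicle

Let $x\in\mathbb R^3$ be the position and $R=[\,n\ \,n_2\ \,n_3\,]\in SO(3)$ the attitude, where $n$ is the thrust axis. The body-frame velocities are $\nu=(u,v)$, with $v\in\mathbb R^2$, and $\omega=(p,q,r)$. Put $\Omega=(r,-q)$, so that

$$\omega\times y=(-\Omega\cdot y_\perp,\ \ y_1\Omega+pSy_\perp).$$

For a planar signal $y$ put $Dy=\dot y+pSy$, and note that $y\cdot Dy=y\cdot\dot y$. The model is

$$\dot x=R\nu,\qquad \dot R=R[\omega]_\times,\tag{1}$$

$$m_\parallel\dot u=\tau_u+f_u,\qquad J\tfrac{d}{dt}(p,\Omega)=\tau_o+f_o,\tag{2}$$

$$Dv=-\lambda(u-u_*)\Omega+\varphi(t,x,R,\nu).\tag{3}$$

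The inputs are $\tau_u\in\mathbb R$ and $\tau_o\in\mathbb R^3$. The terms $f_u,f_o$ may depend on time and on the whole state. Equation (3) is a spatial form of the usual sway equation $\dot v=X(u)r+Y(u)v$ [4], with $X(0)\ge0$ and a general force in place of $Y(u)v$. The travel speed $U>0$ is constant.

**Assumption 1.** Only $x$ and $R$ are measured, without noise.

**Assumption 2.** The unknown constants satisfy $m_\parallel,\lambda>0$, $u_*\ge0$ and $J=J^\top\succ0$. The unknown functions $f_u,f_o,\varphi$ are bounded and Lipschitz in all their arguments on every set where the velocities are bounded.

**Assumption 3.** There are $\gamma,U_0>0$ with $U_0^2+u_*^2<U^2$ such that

$$v\cdot\varphi\le-\gamma|v|^2\quad\text{whenever } |v|\ge U_0,\ \ 0\le u\le 2U .$$

The constant $\gamma$ may be arbitrarily small. No monotonicity is required, so stall is allowed. We put $\lambda_U=\lambda(1-u_*/U)$.

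The lower bounds concern the *Kirchhoff vehicle*

$$\begin{aligned}M\dot\nu+\omega\times M\nu&=(\tau_u,0,0)-\operatorname{diag}(\rho_u,\rho,\rho)\,\nu+R^\top f(t),\\ J_0\dot\omega+\omega\times J_0\omega+\nu\times M\nu&=\tau_\omega-\Delta\omega .\end{aligned}\tag{4}$$

Here $M=\operatorname{diag}(m_\parallel,m_\perp,m_\perp)$, $J_0$ and $\Delta$ are symmetric positive definite, and $\rho_u,\rho>0$. The force $f$ belongs to the class $\mathcal F(F,F')$ of functions with $|f|\le F$ and Lipschitz constant at most $F'$, where $F,F'>0$.

After the rotational axes are relabelled, (4) is a case of (2)–(3) with

$$u_*=0,\qquad \lambda_U=\lambda=\frac{m_\parallel}{m_\perp},\qquad m_\perp\varphi=-\rho v+(R^\top f)_\perp .$$

If $F<\rho U$, Assumptions 2 and 3 hold uniformly over $\mathcal F(F,F')$.

### 2.2. Reference path

As in [1], the path is a nonempty set $\mathcal P=\{x\in\mathcal D: s(x)=0\}$, where $s=(s_1,s_2)$ and $\mathcal D\subset\mathbb R^3$ is open. We call it *regular* if the following holds.

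**Assumption 4.** On $\mathcal D$, the derivatives of $s$ of orders one to three are continuous and bounded, and $|\nabla s_1\times\nabla s_2|$ is bounded away from zero. For some $\bar s>0$, the tube $\mathcal T=\{x\in\mathcal D:|s|\le\bar s\}$ is closed in $\mathbb R^3$.

Lines, helices and all smooth simple closed curves have such a description. Let $\vartheta$ be the unit vector along $\nabla s_1\times\nabla s_2$, and put $\Phi=|s|^2/2$. On $\mathcal T$ we use the guiding field

$$h_{\mathcal P}=U\,\frac{\vartheta-\nabla\Phi}{\sqrt{1+|\nabla\Phi|^2}} .\tag{5}$$

Unlike the field in [1], it has constant norm. The analysis depends on this.

### 2.3. Control objectives

The path-following error is

$$\mathcal E=\operatorname{dist}(x,\mathcal P)+|\vartheta\cdot\dot x-U| .$$

The first objective is *exact path following*: $\mathcal E(t)\to0$ for every admissible force, with one common bound on the inputs.

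Fix an initial state of (4). A *causal controller* is any deterministic rule that assigns locally bounded measurable inputs to each force $f$, so that the inputs on $[0,t]$ depend only on $f|_{[0,t]}$. It may use the model, the full state and the present force.

The second objective concerns a straight path, where $\vartheta$ is constant. A controller *holds the drift level* $E$ against $\mathcal F(F,F')$ if, for every $f$ in this class and almost all sufficiently large $t$,

$$|\dot x-U\vartheta|\le E,\qquad \tau_u\ge0,\qquad n\cdot\vartheta\ge\tfrac12 .\tag{6}$$

The last two conditions describe torpedo-like motion. No other limit is placed on the thrust or the torques. Let $E^*(F)$ be the infimum of the levels that, for every $F'$, some causal controller holds. For comparison, if the hull is kept parallel to the path, a constant transversal force $F$ produces the *uncompensated drift* $F/\rho$.

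## 3. The design of the controller

### 3.1. Kinematic level

Let $K$ bound $|\nu(0)|$ and $|\omega(0)|$. Let $\delta_*\in(0,1]$ be the fraction of the drift to be compensated, and put

$$\bar u=K+2U+1,\qquad \bar v=\max\{K,U/\delta_*\}+2 .$$

The compensation is switched on gradually. Choose a time $t_1$ and a smooth function $\delta$ with

$$\delta(0)=0,\qquad \delta(t)=\delta_*\ \text{ for } t\ge t_1,\qquad 0\le\dot\delta\le\gamma\min\Big\{\frac1{4\lambda},\frac{U_0}{2\bar v}\Big\}.\tag{7}$$

A guidance law produces a desired velocity $h$ as a $C^2$ function of $(t,x)$ between finitely many switching instants. It is *$H$-admissible* if $|h|=U$, $h=Un(0)$ on $[0,t_1]$, $\dot h$ is absolutely continuous, and

$$|\dot h|\le H,\qquad |\ddot h|\le H(1+|\ddot x|)\tag{8}$$

for as long as $|\dot x|\le\bar u+\bar v$. Appendix A constructs such a law that leads to the field (5) from any initial pose.

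With $g=R^\top h$, define the errors

$$e_u=u-g_1,\qquad e_v=\delta v-g_\perp .\tag{9}$$

The equations $e_u=0$ and $e_v=0$ say that the surge velocity plus the fraction $\delta$ of the transversal velocity equals $h$. They are the VFO conditions with cautious compensation. The remaining drift is

$$R^\top(\dot x-h)=\big(e_u,\ e_v+(1-\delta)v\big).\tag{10}$$

### 3.2. Dynamic level

The thrust acts on $e_u$. The torques act on

$$\xi=(p,\zeta),\qquad \zeta=De_v+e_v .$$

The roll angle is not prescribed. Choose a positive $C^1$ accuracy function $\varepsilon(t)$ with $\varepsilon(0)=\varepsilon_0$ and $-\varepsilon/2\le\dot\varepsilon\le0$. It may be constant.

For a signal $y$ and a positive function $T(t)$, define a filtered derivative by

$$\partial_Ty=(y-y_f)/T,\qquad \dot y_f=\partial_Ty,\qquad y_f(0)=y(0).$$

The observer is

$$\begin{aligned}(\hat u,\hat v)&=R^\top\partial_{\varepsilon^2}x,& \hat p&=n_3\cdot\partial_{\varepsilon^2}n_2,\\ \hat e_v&=\delta\hat v-g_\perp,& \hat\zeta&=\partial_\varepsilon\hat e_v+\hat pS\hat e_v+\hat e_v .\end{aligned}\tag{11}$$

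With $\hat\xi=(\hat p,\hat\zeta)$, the control law is

$$\tau_u=-L_u\operatorname{sat}\frac{\hat u-g_1}{\varepsilon},\qquad \tau_o=-L_o\operatorname{sat}\frac{\hat\xi}{\varepsilon}.\tag{12}$$

**Remark 1.** The observer loop of [1] cannot be used with $\delta$ near one at high bandwidth. Consider purely longitudinal motion with exactly known mass and linear damping rate $a_0$. With the gains $k_1$, $l_1=3\omega_o$, $l_2=3\omega_o^2$ and $l_3=\omega_o^3$ of [1], that loop has the characteristic polynomial

$$z(z+k_1)(z+a_0)(z+l_1)+(1-\delta)l_2z(z+a_0)+l_3(z+k_1)+k_1l_2z .$$

As $\omega_o\to\infty$, three of its roots, divided by $\omega_o$, tend to the roots of $z^3+3z^2+3(1-\delta)z+1$. Two of these have positive real part when $\delta>8/9$.

## 4. The main results and stability analysis

### 4.1. Error dynamics

Put $a=R^\top\dot h$. Then

$$\dot g_1=a_1+g_\perp\cdot\Omega,\qquad Dg_\perp=a_\perp-g_1\Omega,\qquad g\cdot a=0,\tag{13}$$

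where the last equality follows from $|h|=U$. By (3) and (9),

$$\zeta=b\,\Omega+w,\qquad b=g_1-\delta\lambda(u-u_*),\qquad w=\delta\varphi+\dot\delta v-a_\perp+e_v .\tag{14}$$

The actuated errors therefore satisfy

$$m_\parallel\dot e_u=\tau_u-\tau^*,\qquad \dot\xi=BJ^{-1}\tau_o+d,\tag{15}$$

where

$$B=\operatorname{diag}(1,b,b),\qquad \tau^*=m_\parallel\dot g_1-f_u,\qquad d=BJ^{-1}f_o+(0,\dot b\,\Omega+\dot w).$$

The terms $\tau^*$ and $d$ are the total disturbances. Their boundedness will be proved.

Now substitute $b\,\Omega=\zeta-w$ into (13) and (3). Using $g\cdot a=0$, we obtain

$$b\,\dot g_1=-\delta\lambda(u-u_*)a_1-g_\perp\cdot(\delta\varphi+\dot\delta v)+g_\perp\cdot(\zeta-e_v),\tag{16}$$

$$b\,Dv=g_1\varphi+\lambda(u-u_*)\big(\dot\delta v-a_\perp-\zeta+e_v\big).\tag{17}$$

In (16) the demanded acceleration $a$ carries the factor $u-u_*$. Its effect fades as the surge speed approaches $u_*$, and the transversal drag then turns the nose back towards $h$.

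### 4.2. Statement of the main results

**Proposition 1.** *Let Assumptions 1–3 hold, let $\delta_*\lambda_U<1$, and fix $K$ and a function $\delta$ as in (7). For every $H>0$ there are $L_u,L_o,\bar\varepsilon,\sigma,C>0$ with the following property.*

*Take any initial pose, any initial velocities bounded by $K$, any $H$-admissible guidance and any accuracy function with $\varepsilon_0\le\bar\varepsilon$. As long as the guidance is defined, the solution of (1)–(3) under (11)–(12) exists and satisfies*

$$|u|\le\bar u,\qquad |v|\le\bar v,\qquad |\omega|\le C,\qquad n\cdot h\ge\sigma,$$

$$|e_u|+|e_v|+|\xi|\le C\big(\varepsilon(t)+e^{-t}\big).\tag{18}$$

*In particular, for $t\ge t_1$,*

$$|\dot x-h|\le(1-\delta_*)|v|+C\big(\varepsilon(t)+e^{-t}\big).\tag{19}$$

The constants depend on the vehicle only through bounds: those in Assumptions 2 and 3, bounds on $m_\parallel^{\pm1}$, $J^{\pm1}$ and $\lambda$, and positive lower bounds on $1-\delta_*\lambda_U$ and $U^2-U_0^2-u_*^2$.

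**Corollary 1.** *Let Assumptions 1–4 hold. Fix $K$ and use the guidance of Appendix A, with $\varepsilon_0$ sufficiently small.*

1. *If $\lambda_U<1$, take $\delta_*=1$. Then $\varepsilon=\varepsilon_0e^{-t/2}$ gives $\mathcal E\to0$ exponentially. A constant $\varepsilon$ gives $\limsup\mathcal E\le C\varepsilon$. The saturation levels are the same in all these cases.*
2. *If $\lambda_U=1$, take $\varepsilon=\varepsilon_0e^{-t/2}$. Then $\limsup\mathcal E$ can be made arbitrarily small by taking $\delta_*<1$ close to one. The saturation levels now depend on $\delta_*$.*

**Proposition 2.** *Consider the vehicle (4) on a straight path, and suppose that $m_\perp\le m_\parallel$ or $F>\rho U$. For every initial state and every $L$ there is $E_0>0$ such that each causal controller with inputs bounded by $L$ has*

$$\limsup_{t\to\infty}\mathcal E(t)\ge E_0$$

*for some $f\in\mathcal F(F,F')$. Consequently, for $F\ne\rho U$, exact following of every regular path is possible if and only if*

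$$m_\perp>m_\parallel\qquad\text{and}\qquad F<\rho U .$$

**Proposition 3.** *Consider the vehicle (4). If $m_\perp<m_\parallel$, assume also that $\rho_u/m_\parallel\le\rho/m_\perp$. Then*

$$\lim_{F\to0}\frac{E^*(F)}{F/\rho}=\max\Big\{0,\ 1-\frac{m_\perp}{m_\parallel}\Big\}.$$

*The controller (11)–(12) approaches this value as $\delta_*\uparrow\min\{1,m_\perp/m_\parallel\}$.*

**Remark 2.** The vehicle analysed in [1] has $m_\perp=m_\parallel$, so the range $\delta<1$ adopted there is exactly the range of Proposition 1. For a Kirchhoff vehicle with this inertia and $F<\rho U$, the error can be made arbitrarily small. By Proposition 2, the input bound must then tend to infinity, whatever the controller.

### 4.3. Proof of Proposition 1

Put $\beta=1-\delta_*\lambda_U$. Choose $\sigma>0$ such that

$$(u_*+2\sigma)^2+U_0^2\le U^2,\qquad 8\lambda\sigma H\le\gamma U_0^2,\tag{20}$$

and put $b_0=\beta\sigma/2$. Let $c_w$ bound $|w|$ when $|u|\le\bar u$ and $|v|\le\bar v$, and let $c_0$ bound $|\xi(0)|$. Define

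$$c_1=(c_0+1)\sqrt{\|J\|\,\|J^{-1}\|},\qquad \bar\omega=K+1+c_1+\frac{c_1+c_w}{b_0}.$$

Consider the inequalities

$$|u|\le\bar u,\qquad |\omega|\le\bar\omega,\qquad |v|\le\bar v,\qquad g_1\ge u_*+\sigma,\qquad b\ge b_0 .\tag{21}$$

They are strict at $t=0$, where $g_1=b=U$. Let $I$ be the time interval up to and including the first instant at which one of them becomes an equality. If there is no such instant, let $I$ be the whole interval of existence.

By Assumption 2 and (8), the following bounds hold on $I$. None of them depends on $\varepsilon$.

- The quantities $\dot v$, $\dot g$, $\dot e_v$, $b$ and $\tau^*$ are bounded independently of $L_u$ and $L_o$.
- The quantities $\dot u$, $\ddot x$, $\dot a$, $\dot b$, $\dot w$ and $d$ have bounds that depend on $L_u$ but not on $L_o$.
- The quantities $\dot\omega$, $\ddot n_2$, $\ddot e_v$ and $\dot\tau^*$ have bounds that depend on $L_u$ and $L_o$.

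The second item uses the fact that $\varphi$ does not depend on $\omega$.

We have $b\ge g_1-\lambda\bar u\delta$ and $\delta(0)=0$. Together with the first item, this gives a time $t_0\in(0,1]$, independent of $L_u$, $L_o$ and $\varepsilon$, such that the last three inequalities in (21) are strict on $I\cap[0,t_0]$.

The rest of the argument is divided into three lemmas, on the observer, the actuated errors and the unactuated motion.

**Lemma 1.** *For fixed $L_u,L_o$ there is $C$ such that, if $\varepsilon_0\le1/4$, then*

$$|\hat u-u|\le C\varepsilon^2,\qquad |\hat\xi-\xi|\le C\varepsilon\qquad\text{for } t\in I,\ t\ge\sqrt{\varepsilon_0}.$$

**Lemma 2.** *Let $\eta>0$. Choose $L_u$ sufficiently large, then $L_o$ sufficiently large, and then $\varepsilon_0$ sufficiently small. Then $|u|<\bar u$, $|\omega|<\bar\omega$ and (18) hold on $I$, with $C$ independent of $\varepsilon$. Moreover, for $t\in I$ with $t\ge t_0$,*

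$$|e_u|+|e_v|+|\xi|\le\eta .\tag{22}$$

**Lemma 3.** *There is $\eta>0$, independent of $L_u$, $L_o$ and $\varepsilon$, such that (21) and (22) imply:*

1. *$b>b_0$;*
2. *$\dot g_1>0$ if $g_1=u_*+\sigma$;*
3. *$v\cdot\dot v<0$ if $|v|=\bar v$.*

Take $\eta$ from Lemma 3 and the parameters from Lemma 2. The first two inequalities in (21) stay strict by Lemma 2. The other three are strict up to $t_0$, and Lemma 3 excludes a first equality after $t_0$. Hence $I$ is the whole interval of existence.

The velocities are bounded and the filters are linear, so there is no finite escape time. Finally, (19) follows from (10) and (18). ∎

### 4.4. Proofs of Lemmas 1–3

*Proof of Lemma 1.* We first estimate a single filter. Suppose that $0<T\le1/4$ and $-T\le\dot T\le0$. Let $y=y_0+\tilde y$, with $|\dot y_0|,|\ddot y_0|\le A$ and $|\tilde y|\le AT^2$. For $\psi=y_0-y_f-T\dot y_0$ we have

$$\partial_Ty-\dot y_0=\frac{\psi+\tilde y}{T},\qquad \dot\psi=-\frac{\psi+\tilde y}{T}-\dot T\dot y_0-T\ddot y_0 .$$

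Thus $z=|\psi|/T^2$ satisfies

$$\dot z\le-\frac zT+\frac{3A}T+2z\le-\frac{z-6A}{2T},\qquad z(0)\le\frac{2A}{T(0)} .$$

It follows that

$$|\partial_Ty-\dot y_0|\le AT\Big(7+\frac{2}{T(0)}\,e^{-t/(2T(0))}\Big).\tag{23}$$

Apply (23) to $x$ and $n_2$ with $T=\varepsilon^2$. Since $p=n_3\cdot\dot n_2$, this gives

$$|\hat u-u|+|\hat v-v|+|\hat p-p|\le C\varepsilon^2\big(1+\varepsilon_0^{-2}e^{-t/(2\varepsilon_0^2)}\big).$$

Because $\delta(t)\le\min\{1,Ct\}$, we obtain $|\hat e_v-e_v|=\delta|\hat v-v|\le C\varepsilon^2$ on all of $I$. Hence (23) also applies with $y=\hat e_v$, $y_0=e_v$ and $T=\varepsilon$. For $t\ge\sqrt{\varepsilon_0}$, the brackets in both applications are bounded uniformly in $\varepsilon_0$. The claim follows from (11). ∎

*Proof of Lemma 2.* On $[0,\sqrt{\varepsilon_0}]$, the errors $e_u$ and $\xi$ change by at most $C\sqrt{\varepsilon_0}$. This is below $1/2$ for small $\varepsilon_0$. Afterwards Lemma 1 applies.

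If $|e_u|\ge2\varepsilon$, then $\tau_u=-L_u\operatorname{sign}e_u$. By (15), both $|e_u|$ and $|e_u|-2\varepsilon$ then decrease at a rate of at least

$$\frac{L_u-\sup|\tau^*|}{m_\parallel}-1 .$$

Choose $L_u\ge2\sup|\tau^*|$ so large that this rate exceeds $2(K+U+1)/t_0$, and require $\sqrt{\varepsilon_0}\le t_0/2$. Then $|e_u|\le K+U+\frac12$ on $I$, so $|u|<\bar u$. Moreover,

$$|e_u|\le2\varepsilon\qquad\text{for } t\ge t_0 .\tag{24}$$

Next put $W=(\xi\cdot J^{-1}\xi)^{1/2}$ and $\Gamma=J^{-1}BJ^{-1}$. By (21), $\Gamma$ is symmetric with eigenvalues in an interval $[\gamma_-,\gamma_+]\subset(0,\infty)$ that does not depend on the gains. By (15),

$$W\dot W=-L_o\,\xi\cdot\Gamma\operatorname{sat}(\hat\xi/\varepsilon)+\xi\cdot J^{-1}d .$$

By Lemma 1 there is $C_1$, independent of $\varepsilon$, such that $W\ge C_1\varepsilon$ implies $|\hat\xi|\ge\varepsilon$ and

$$\Big|\operatorname{sat}\frac{\hat\xi}{\varepsilon}-\frac{\xi}{|\xi|}\Big|\le\frac{2|\hat\xi-\xi|}{|\xi|}\le\frac{\gamma_-}{2\gamma_+}.$$

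In that case $\dot W\le-c_2L_o+c_3$, where $c_2,c_3>0$ do not depend on $L_o$ or $\varepsilon$.

Take $L_o$ large and then $C_1\varepsilon_0$ small. We obtain $|\xi|\le c_1$ on $I$. We also obtain $W\le C_1\varepsilon$ from a time

$$t'\le\sqrt{\varepsilon_0}+c_4/L_o\le t_0$$

onwards, where $c_4$ does not depend on $L_o$. By (14),

$$|\omega|\le|p|+|\Omega|\le c_1+\frac{c_1+c_w}{b_0}<\bar\omega .$$

Finally, $e_v(0)=0$ and $\frac d{dt}|e_v|\le-|e_v|+|\zeta|$. Since $\varepsilon(t)e^{t/2}$ is nondecreasing, integration gives

$$|e_v(t)|\le c_1t'e^{1-t}+C\varepsilon(t).$$

These estimates prove (18). They also prove (22), because $t'$ and $\varepsilon_0$ can be made arbitrarily small. ∎

*Proof of Lemma 3.* Take $\eta\le\sigma$. Then $u_*\le u\le2g_1\le2U$, so $u$ lies in the range of Assumption 3. The $O(\eta)$ terms below do not depend on the gains.

(1) Since $g_1\le U$, we have $g_1-u_*\le g_1(1-u_*/U)$. Hence

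$$b\ge\beta g_1-\lambda|e_u|\ge\beta\sigma-\lambda\eta>b_0$$

for small $\eta$.

(2) If $g_1=u_*+\sigma$, then $0\le u-u_*\le2\sigma$. By (20), $|g_\perp|^2\ge U_0^2+3\sigma^2$. For small $\eta$ this gives $\delta|v|\ge|g_\perp|-\eta\ge U_0$.

Therefore $|v|\ge U_0$ and $\delta\ge U_0/\bar v$. By (7), $\dot\delta\le\gamma\delta/2$. Substituting $g_\perp=\delta v-e_v$ into (16) yields

$$b\,\dot g_1\ge-2\lambda\sigma H+\tfrac12\gamma\delta^2|v|^2-O(\eta)\ge\tfrac14\gamma U_0^2-O(\eta)>0 .$$

(3) If $|v|=\bar v$ and $\eta<2\delta_*$, then $\delta\bar v\le U+\eta<\delta_*\bar v$. Thus $t<t_1$, and so $a=0$. By (17) and (7),

$$b\,v\cdot\dot v\le g_1(-\gamma+2\lambda\dot\delta)\bar v^2+O(\eta)\le-\tfrac12\sigma\gamma\bar v^2+O(\eta)<0 .$$

This completes the proof. ∎

### 4.5. Proof of Proposition 2

Both lower bounds use the same construction. Suppose that, from a time $t_a$, the force can be continued so that a given requirement is violated on a bounded time interval. Follow this continuation until one time unit after that interval, and then repeat. By causality, later changes do not undo earlier violations. The resulting force belongs to $\mathcal F(F,F')$ and violates the requirement at arbitrarily late times.

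The kinetic energy $\mathcal K=\frac12(\nu\cdot M\nu+\omega\cdot J_0\omega)$ satisfies $\dot{\mathcal K}\le-c\mathcal K+C$. Hence $\nu,\omega,\dot\nu,\dot\omega$ are bounded, uniformly over all controllers with bound $L$ and all admissible forces. The $O(\cdot)$ terms below are uniform in the same sense.

Put $h=U\vartheta$ and $\mu=m_\perp-m_\parallel$. Take $F_0=0$ if $\mu\le0$, and $F_0\in(\rho U,F)$ otherwise. Put $\rho_0=\rho-F_0/U$.

Suppose that $f(t_a)=F_0\vartheta$. We compare two continuations $f=F_0\vartheta+\tilde f$. The first has $\tilde f=0$. The second is the pulse

$$\tilde f(t)=F'\theta\,\Lambda\Big(\frac{t-t_a}{\theta}\Big)\,n_2(t_a),\qquad \Lambda(y)=\max\{0,\min\{y,1-y\}\}.$$

It is admissible for small $\theta\in(0,1]$.

Assume that both continuations give $|\dot x-h|\le E$ on $[t_a,\infty)$. Let

$$Q=\exp\Big(S\int_{t_a}^tp\Big),\qquad G=Qg_\perp,\qquad z=Q(m_\perp v-m_\parallel g_\perp).$$

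By (3) and (13),

$$\dot z=Q\big[-m_\parallel(u-g_1)\Omega-\rho v+(R^\top f)_\perp\big].$$

Since $|\nu-g|\le E$, it follows that

$$z=\mu G+O(E),\qquad \dot z=-\rho_0G+\tilde\varphi+O(E),\tag{25}$$

where $\tilde\varphi=Q(R^\top\tilde f)_\perp$. For the pulse,

$$\tilde\varphi=F'\theta\,\Lambda\Big(\frac{t-t_a}\theta\Big)\big((1,0)+O(\theta)\big).$$

*Case $\mu\ne0$.* Here $\alpha=-\rho_0/\mu>0$ and $\dot z=\alpha z+\tilde\varphi+O(E)$. As $z$ is bounded,

$$z(t_a)=-\int_{t_a}^\infty e^{-\alpha(t-t_a)}\tilde\varphi\,dt+O(E).$$

By causality, $z(t_a)$ is the same for both continuations. Subtracting the two expressions gives $F'\theta^2(\frac14-O(\theta))\le O(E)$.

*Case $\mu=0$.* Now $z=O(E)$. Also $\ddot G$ is bounded, because $\dot G=-g_1Q\Omega$. Choose a smooth function $\psi$, supported in $(0,1)$ and orthogonal to affine functions, with $\int\psi\Lambda=1$.

For the pulse, integrate the second equation in (25) against $\psi((t-t_a)/\theta)$. The left side is $O(E)$, by integration by parts. The term containing $G$ is $O(\theta^3)$, by Taylor's formula. Hence $F'\theta^2\le O(\theta^3)+O(E)$.

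In both cases, choosing first $\theta$ and then $E$ small gives a contradiction. These choices do not depend on $t_a$ or on the controller. The construction above therefore yields a force with $\limsup|\dot x-h|\ge E$.

Apply Landau's inequality to the transversal displacement, whose second derivative is bounded. This gives

$$\limsup|\dot x-h|\le C\sqrt{\limsup\mathcal E}+\limsup\mathcal E,$$

which provides $E_0$. The converse implication in the proposition is Corollary 1(1). ∎

### 4.6. Proof of Proposition 3

*Upper bound.* Let $F\le\rho U/2$ and $\beta=1-\delta_*\lambda>0$. Apply Proposition 1 with $\varepsilon=\varepsilon_0e^{-t/2}$ and with $h$ rotated smoothly to $U\vartheta$ after $t_1$.

Then $e_u,e_v,\zeta\to0$ and $b=\beta g_1+o(1)$. Equations (17) and (14) give

$$\beta\,Dv=\varphi+o(1),\qquad \beta g_1\Omega=-\delta_*\varphi+o(1).\tag{26}$$

The first relation implies $\limsup|v|\le F/\rho$. Therefore

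$$\limsup|\dot x-h|\le(1-\delta_*)F/\rho .$$

Since $g_\perp=\delta_*v+o(1)$, we also have $g_1>U/2$ for large $t$.

It remains to check the sign of the thrust. Put $y=-L_ue_u/\varepsilon$, which is bounded by (24). By Lemma 1 and (15),

$$\tau_u=L_u\operatorname{sat}\big(y/L_u+O(\varepsilon)\big),\qquad \frac d{dt}(y-\tau^*)=-\frac{L_u}{m_\parallel\varepsilon}(\tau_u-\tau^*)+O(1).$$

Recall that $|\tau^*|\le L_u/2$, and fix $\eta\in(0,L_u/2)$. For large $t$, the inequality $|y-\tau^*|\ge\eta$ implies that $\tau_u-\tau^*$ has the sign of $y-\tau^*$ and modulus at least $\eta/2$. Since $\varepsilon\to0$, it follows that $y-\tau^*\to0$, and so $\tau_u-\tau^*\to0$.

For (4) we have $f_u=m_\perp\Omega\cdot v-\rho_uu+n\cdot f$. By (13) and (26),

$$\tau^*=\frac{\delta_*m_\perp\,v\cdot\varphi}{g_1}+\rho_ug_1-n\cdot f+o(1)\ \ge\ \frac{\rho_uU}2-F-\frac{4F^2}{\rho U}-o(1).$$

This is eventually positive for all $F$ below a threshold independent of $\delta_*$ and $F'$. For such $F$ we obtain $E^*(F)\le(1-\delta_*)F/\rho$. Now let $\delta_*\uparrow\min\{1,1/\lambda\}$.

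*Lower bound.* Only the case $\kappa=m_\parallel-m_\perp>0$ needs proof. Fix $\eta\in(0,\frac12)$, let $F$ be small, and put

$$h=U\vartheta,\qquad E=\frac{\kappa F}{(1+\eta)m_\parallel\rho}.$$

Consider the shifted linear impulse

$$z=RM\nu-m_\perp h=\kappa un+m_\perp(\dot x-h).\tag{27}$$

By (4),

$$\dot z=\tilde\tau n-\frac{\rho}{m_\perp}z-\rho h+f,\qquad \tilde\tau=\tau_u+(\lambda\rho-\rho_u)u .\tag{28}$$

Take any time $t_a$ and any admissible history of the force. Write $z(t_a)=z_0\vartheta+z'\vartheta'$, where $z'\ge0$ and $\vartheta'$ is a unit vector orthogonal to $\vartheta$. Define the unit vector

$$N=\vartheta\sin\alpha+\vartheta'\cos\alpha,\qquad \alpha=\arcsin\frac{(1+\eta)m_\perp E}{\kappa U}.$$

Continue $f$ along a straight segment to $FN$ at rate $F'$, and then keep it constant. Suppose that (6) holds on $[t_a,\infty)$. For small $F$ we then have $u\ge U/4$. The damping condition gives $\tilde\tau\ge0$. Put

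$$y=z\cdot N-m_\perp E,\qquad Y=z\cdot\vartheta+m_\perp E .$$

By (27), both functions are bounded independently of $F'$, and

$$y\le\kappa u\,n\cdot N,\qquad Y\ge\kappa u\,n\cdot\vartheta\ge\kappa U/8 .\tag{29}$$

We claim that $y(t_a)\ge\eta m_\perp E/2$ for small $F$. Note that $z_0>0$.

- If $z'\ge2m_\perp E$, then $z(t_a)\cdot N\ge2m_\perp E\cos\alpha$, which suffices.
- If $z'<2m_\perp E$, then (27) and (6) give $n(t_a)=\vartheta+O(E)$. Hence $z_0=\kappa U+O(E)$ and $z(t_a)\cdot N\ge(1+\eta)m_\perp E\,(1-O(E))$, which also suffices.

Let $k(t)=\tilde\tau/(\kappa u)-\rho/m_\perp$ and $F_1=\rho E+\rho U\sin\alpha$. By (28) and (29), for small $F$,

$$\dot y\ge ky+f\cdot N-F_1,\qquad \dot Y\le kY+\rho E-\rho U+F\le kY .$$

The thrust enters only through $k$, and $k$ cancels in the quotient. As long as $y\ge0$,

$$\frac d{dt}\,\frac yY\ge\frac{f\cdot N-F_1}{Y}.\tag{30}$$

The choice of $E$ gives

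$$F_1=\rho E\,\frac{\kappa+(1+\eta)m_\perp}{\kappa}<F .$$

The force reaches $FN$ within the time $2F/F'$. During this time the right side of (30) is at least $-16F/(\kappa U)$. Hence $y$ stays positive if $F'$ exceeds a value independent of $t_a$ and of the controller. Afterwards, (30) makes $y/Y$ grow without bound, which is impossible.

So (6) fails on a bounded interval after $t_a$. By the construction in Section 4.5, no causal controller holds the level $E$ against $\mathcal F(F,F')$. Thus $E^*(F)\ge E$. Letting $F\to0$ and then $\eta\to0$ completes the proof. ∎

## 5. Conclusions

For the Kirchhoff vehicle (4) with $F<\rho U$, the inertia ratio decides what feedback can do about transversal drift.

| Hull | Worst-case path-following error | Removable fraction of small drift |
|---|---|---|
| $m_\perp>m_\parallel$ | tends to zero with fixed input bounds | $1$ |
| $m_\perp=m_\parallel$ | arbitrarily small, but on a straight path only with growing input bounds | $1$ |
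| $m_\perp<m_\parallel$ | positive on a straight path for every input bound | $m_\perp/m_\parallel$, if $\rho_u/m_\parallel\le\rho/m_\perp$ |

The positive results extend to the uncertain nonlinear class (1)–(3) and use pose measurements only. They require neither large damping nor a prior bound on the total disturbance.

The saturation levels must be large enough for the path and the initial velocities, and the thrust may have to reverse. Exact convergence uses growing gains and noise-free measurements. Unequal sway and heave inertias, and a more general dependence of the transversal force on the angular velocity, are not covered.

## Appendix A. Guidance law and proof of Corollary 1

By Assumption 4, $c|s|\le|\nabla\Phi|\le C|s|$ on $\mathcal T$. Following the flow of $-\nabla\Phi$, which stays in $\mathcal T$, shows that $\operatorname{dist}(x,\mathcal P)\le C|s|$. When $h=h_{\mathcal P}(x)$, we have $\vartheta\cdot\nabla\Phi=0$ and therefore

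$$\frac d{dt}|s|\le-c|s|+C|\dot x-h|,\qquad \mathcal E\le C|s|+|\dot x-h| .\tag{31}$$

These constants depend only on the path and on $U$. Hence there is $\Delta_0\in(0,U/2]$ such that a motion starting with $|s|\le\bar s/2$ stays in $\mathcal T$ while $|\dot x-h|\le\Delta_0$.

Fix $x_*\in\mathcal P$ and $\ell>0$ such that the closed ball of radius $4\ell$ about $x_*$ lies in $\{x\in\mathcal D:|s|\le\bar s/2\}$. The homing field is $U(x_*-x)/|x_*-x|$.

A *transfer* from a field $h_a$ to a field $h_b$, started at the position $x_s$, lasts $\ell/(\bar u+\bar v)$. The vehicle moves by at most $\ell$ during it.

- In the first half, $h=Q(t)\,h_a(x_s+\chi(t)(x-x_s))$. Here $\chi$ decreases from 1 to 0, and the rotation $Q$ moves from the identity to one that takes $h_a(x_s)$ to $h_b(x_s)$.
- In the second half, $h=h_b(x_s+\chi(t)(x-x_s))$, and $\chi$ returns to 1.

The functions $\chi$ and $Q$ are smooth, have uniformly bounded first and second derivatives, and are constant near the ends of each half.

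The guidance keeps $h=Un(0)$ until a time $t_2\ge t_1$. If $|x(t_2)-x_*|\le3\ell$, it transfers directly to $h_{\mathcal P}$. Otherwise it transfers to the homing field, follows that field until $|x-x_*|\le3\ell$, and then transfers to $h_{\mathcal P}$.

The homing field is evaluated only at distances of at least $\ell$ from $x_*$. The law is therefore $H$-admissible, with $H$ independent of $t_2$, of the initial pose and of the gains.

Since $\delta_*|v|\le U+|e_v|$ for $t\ge t_1$, Proposition 1 gives

$$|\dot x-h|\le\frac{1-\delta_*}{\delta_*}\,U+C(\varepsilon+e^{-t}),\tag{32}$$

with $C$ independent of $t_2$. Take $\delta_*=1$ in case (1). In case (2), take $\delta_*$ so close to one that the first term is below $\Delta_0/2$. Then choose $\varepsilon_0$ small and $t_2$ large, so that $|\dot x-h|\le\Delta_0$ for $t\ge t_2$.

Homing reduces $|x-x_*|$ at a rate of at least $U/2$. The last transfer thus ends in finite time, at a point with $|s|\le\bar s/2$. The vehicle then remains in $\mathcal T$, and the guidance is defined for all time. Both claims follow from (31) and (32). ∎
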